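# The Price of Tuning-Free Best Arm Identification in Stochastic Rising Bandits Is a Polynomial Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stochastic Rising Bandit (SRB), each of $K$ arms improves along a concave curve as it is pulled. Fixed-budget Best Arm Identification (BAI) asks for the arm that would be best after $T$ pulls, using $T$ pulls in total. The known optimistic algorithm for this task needs an exploration parameter tuned to the instance. We ask what it costs not to know that parameter. In stationary bandits, the cost is a factor $\log K$ in the error exponent. In SRBs, we show that it is polynomial in $K$ and depends on the fraction $\lambda$ of the budget that the tuned learner uses to refute the suboptimal arms. It equals $\Theta(K^{3/m})$ when $\frac1{m+2}<\lambda<\frac1{m+1}$. For $\lambda>1/2$, even tuning does not help, which refutes a published guarantee in that range. More generally, we characterize the guarantees that one algorithm can offer for many values of $\lambda$ at once. They are attained by a greedy algorithm that replaces the exploration bonus with forced rests. Finally, when the increments are bounded by $cn^{-\beta}$, the polynomial price persists if $\beta<3/2$ and drops to a constant if $\beta\ge 3/2$.

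## 1. Introduction

In fixed-budget BAI, a learner spends $T$ pulls on the arms of a multi-armed bandit and then recommends one of them (Bubeck et al., 2009). For stationary arms, Audibert et al. (2010) gave two algorithms. UCB-E is optimistic and must be told the complexity of the instance. Successive Rejects needs no such information and loses a factor $\log K$ in the error exponent. Carpentier and Locatelli (2016) proved that this loss is unavoidable.

Mussi et al. (2024) adapted both algorithms to SRBs (Metelli et al., 2022), where the expected reward of an arm grows with its number of pulls. Their optimistic algorithm, R-UCBE, extrapolates each curve to the horizon and needs tuning. Their tuning-free algorithm, R-SR, compares the current levels of the curves. The two algorithms therefore succeed on different instances, which leaves a basic question: *how much of the performance of tuned optimism can be obtained without tuning?*

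**Motivating Example.** Suppose that the arms are models in training. One model improves steadily, with expected reward $n/T$ after $n$ pulls, while the others stay at $3/4$. R-SR makes its first rejection after at most $T/2$ pulls per arm, so it discards the best model with probability tending to one. An optimistic learner sees that the other curves are flat and errs with probability $e^{-\Omega(T)}$. To do so, it must know how much evidence to demand before abandoning an arm, and this depends on the unknown curves.

**Original Contributions.** We define an exponent $A_\lambda$, the evidence that can be collected against every suboptimal arm with $\lambda T$ pulls in total. The *price* is the factor by which an untuned learner falls short of $A_\lambda$.

- With tuning, optimism attains $A_\lambda$ up to a factor independent of $K$ for every $\lambda<1/2$. The threshold $1/2$ is sharp (Section 4).
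- We give a tuning-free algorithm, R-FR, which uses no confidence bounds and never eliminates an arm (Section 5).
- We prove matching lower bounds, both for a single $\lambda$ and for guarantees that hold for many $\lambda$ simultaneously. We also locate a phase transition at $\beta=3/2$ for polynomial increments (Section 6).

The price has the following order.

| $\lambda$ | $(\frac12,1]$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac15,\frac14)$ | $(\frac1{m+2},\frac1{m+1})$ | $O(1/\log K)$ |
|---|---|---|---|---|---|---|
| Price | $\infty$ | $K^3$ | $K^{3/2}$ | $K$ | $K^{3/m}$ | $1$ |

All proofs are in Appendix A.

## 2. Problem Formulation

**Stochastic Rising Bandits.** Let $K,T\ge2$ and $[n]=\{1,\dots,n\}$. A *rising curve* is a function $f:[T]\to[0,1]$ whose increments $f(n+1)-f(n)$ are non-negative and non-increasing. In an SRB $\boldsymbol\nu$, the $n$-th pull of arm $i$ returns $X_i(n)$, whose mean $\mu_i(n)$ is a rising curve. The noises $X_i(n)-\mu_i(n)$ are independent and $\sigma^2$-subgaussian, with $\sigma>0$. The SRB is *Gaussian* if they are $\mathcal N(0,\sigma^2)$. We write $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$.

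**Learning Problem.** The optimal arm $i^*=\arg\max_i\mu_i(T)$ is assumed unique. Let $\theta=\mu_{i^*}(T)$ and $\Delta_i=\theta-\mu_i(T)$. A possibly randomized algorithm $\mathfrak A$ makes at most $T$ pulls, $N_i$ of them on arm $i$, and recommends $\hat I$. Its error probability is $e_T(\boldsymbol\nu,\mathfrak A)=\mathbb P(\hat I\ne i^*)$, and its simple regret is $r_T=\theta-\mu_{\hat I}(N_{\hat I})$.

**Refutation Exponent.** The evidence that $n$ pulls provide against a suboptimal arm $i$ is the Gaussian divergence to the nearest curve that would catch up with the optimal arm:
$$D_i(n)=\inf\Big\{\frac1{2\sigma^2}\sum_{l=1}^n\big(g(l)-\mu_i(l)\big)^2:\ g\text{ rising},\ g(T)\ge\theta\Big\}.$$
For $\lambda\in(0,1]$, define
$$A_\lambda(\boldsymbol\nu)=\max\Big\{\min_{i\ne i^*}D_i(n_i):\ n_i\in\mathbb Z_{\ge0},\ \sum_{i\ne i^*}n_i\le\lambda T\Big\}.$$
This quantity is non-decreasing in $\lambda$. If all curves, including $g$, were required to be constant, it would be the classical exponent $\lambda T/(2\sigma^2\sum_{i\ne i^*}\Delta_i^{-2})$, up to rounding.

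**Definition 2.1 (Price).** Fix $K$ and $\sigma$. A *profile* is a function $\varphi:(0,\Lambda]\to[1,\infty)$, with $\Lambda\le1$. It is *attainable* if there are an algorithm $\mathfrak A$ and a constant $C$ such that
$$e_T(\boldsymbol\nu,\mathfrak A)\le T^C\exp\big(-A_\lambda(\boldsymbol\nu)/\varphi(\lambda)\big)$$
for all $T\ge C$, all SRBs $\boldsymbol\nu$ and all $\lambda\in(0,\Lambda]$. The algorithm may know $K,T,\sigma,\varphi$, and $C$ may depend on $K,\sigma,\varphi$. The *price* $\Phi_K(\lambda)$ is the infimum of the constant profiles attainable on $(0,\lambda]$, or $\infty$ if there is none.

Our bounds on the price hold for every $\sigma$.

**Polynomial Increments.** The following condition of Mussi et al. (2024) is used only where it is mentioned.

**Assumption 2.2.** For given $c>0$ and $\beta>1$, we have $\gamma_i(n)\le cn^{-\beta}$ for all $i\in[K]$ and $n\in[T-1]$.

## 3. Estimators

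We use the optimistic estimator of Metelli et al. (2022). For $2\le n\le T$, an integer $1\le h\le n/2$ and a sequence $x$, let
$$L_{n,h}x=\frac1h\sum_{l=n-h+1}^{n}\Big(x(l)+(T-l)\frac{x(l)-x(l-h)}h\Big).$$
Given a window parameter $\varepsilon\in(0,1/4]$, the estimate of $\mu_i(T)$ after $n\ge2$ pulls is $\check\mu_i(n)=L_{n,\lceil\varepsilon n\rceil}X_i$. We compare it with the tangent extrapolation
$$u_f(n)=f(n)+(T-n)\big(f(n)-f(n-1)\big),$$
and write $u_i$ for $u_{\mu_i}$. The first lemma records standard properties in the form we need.

**Lemma 3.1.** For a rising curve $f$, the function $u_f$ is non-increasing and
$$f(T)\le L_{n,h}f\le u_f(n-2h+2).$$
The squares of the coefficients of $L_{n,h}$ sum to at most $2T^2/h^3$.

The second lemma shows that tangents control the evidence from both sides.

**Lemma 3.2.** Let $i\ne i^*$. Then $D_i(0)=D_i(1)=0$ and, for $2\le n\le T$,
$$D_i(n)\le\frac{n^3\,(\theta-u_i(n))_+^2}{2\sigma^2T^2}.\tag{1}$$
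For integers $s\ge0$ and $h\ge1$ with $s+2h\le T$,
$$D_i(s+2h)\ge\frac{h^3\,(\theta-u_i(s+2))_+^2}{4\sigma^2T^2}.\tag{2}$$

An arm thus yields no evidence until its tangent falls below $\theta$. After that delay, the evidence grows at least cubically. The delay is the reason why a smaller budget cannot simply be exchanged for a proportionally smaller exponent.

## 4. Tuned Optimistic Algorithm

**Algorithm.** Given $a>0$, define the bonus
$$b(x)=2\sigma T\sqrt{a/(\varepsilon x)^3},\qquad x>0.$$
At each round, pull an arm that maximizes $\check\mu_i(N_i)+b(N_i)$, where $N_i$ is its current number of pulls. Arms with fewer than two pulls have index $+\infty$. This is the sampling rule of R-UCBE with a simplified bonus. We recommend the *most pulled* arm, as in Bubeck et al. (2009), and call the resulting algorithm $\mathfrak U_a$.

**Theorem 4.1.** Let $\lambda<1/2$ and let $\varepsilon\in(0,1/4]$ satisfy $\varepsilon<1/2-\lambda$. If $0<a\le\varepsilon^3A_\lambda(\boldsymbol\nu)/8$, then $e_T(\boldsymbol\nu,\mathfrak U_a)\le KTe^{-a}$.

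A learner who is told the single number $A_\lambda$ therefore attains it up to a factor independent of $K$. This makes $A_\lambda$ an achievable benchmark.

**Half of the Budget Is a Sharp Limit.** The restriction on $\lambda$ is necessary.

**Theorem 4.2.** Let $\lambda\in(1/2,1]$, $\delta=(\lambda-1/2)/4$, $T\ge K/\delta$ and $\kappa\in(0,1]$. For every algorithm $\mathfrak A$, there is a Gaussian SRB with increments at most $\kappa/T$ such that
$$A_\lambda(\boldsymbol\nu)\ge\frac{\delta^5\kappa^2T}{128K^3\sigma^2}\qquad\text{and}\qquad e_T(\boldsymbol\nu,\mathfrak A)\ge\frac14 .$$
In particular, $\Phi_K(\lambda)=\infty$.

**Remark 4.3 (Comparison with the guarantee for R-UCBE).** Mussi et al. (2024, first theorem of Section 4) let $y_i(a)$ be the largest integer $y$ with
$$T\gamma_i(\lfloor(1-2\varepsilon)y\rfloor)+2T\sigma\sqrt{a/\lfloor\varepsilon y\rfloor^3}\ge\Delta_i .$$
They state that R-UCBE errs with probability at most $2TKe^{-a/10}$ whenever $\sum_{i\ne i^*}y_i(a)<(1-\iota)T$, for any $\iota\in[0,1]$.

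Inequality (2) and the bound $u_i(n)\le\mu_i(T)+T\gamma_i(n-1)$ give $D_i(y_i(a)+1)\ge a$. Hence $A_\lambda\ge a$ whenever $\sum_{i\ne i^*}(y_i(a)+1)\le\lambda T$. Our $\lambda$ plays the role of their $1-\iota$, and our benchmark is at least as large as theirs, up to this rounding.

Their statement cannot hold when $(1-\iota)(1-2\varepsilon)>1/2$. The two-armed instances behind Theorem 4.2 are counterexamples (Appendix A.2). The difficulty is that few pulls of suboptimal arms do not imply that the optimal arm has the largest index in the final round.

## 5. Tuning-Free Algorithm: Rising Forced Rests

**Algorithm.** Rising Forced Rests (R-FR) is greedy with respect to $\check\mu_i$. Exploration comes from one rule: an arm with $n$ pulls may be pulled again only after it has sat out a total of $W(n)$ rounds.

> **Algorithm 1: R-FR.**
>
> **Input:** $T$, $K$, $\varepsilon\in(0,1/4]$, an integer $n_0\ge2$, and a non-decreasing schedule $W:\{n_0,\dots,T\}\to\mathbb Z_{\ge0}$ with $W(n_0)=0$.
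>
> 1. Pull each arm $n_0$ times. Set $N_i=n_0$ and $S_i=0$ for all $i$.
> 2. For $t=Kn_0+1,\dots,T$:
>    - Call arm $i$ *eligible* if $S_i\ge W(N_i)$.
>    - If some arm is eligible, pull an eligible arm with the largest $\check\mu_i(N_i)$ and increase its $N_i$ by one.
>    - Increase $S_i$ by one for every arm not pulled in this round.
> 3. Recommend the most pulled arm. Among tied arms, choose the one that reached that count first.

Pulls left over from rounds with no eligible arm can be spent on the recommended arm afterwards. The algorithm does not use $\sigma$.

**Bound on the Error Probability and Simple Regret of R-FR.** We first treat an arbitrary schedule and then choose it to fit a profile.

**Theorem 5.1.** Let $\lambda\in(0,1/2)$, $\rho\ge1$ and $Y=\lfloor\lambda T/(1-2\varepsilon)\rfloor$. Suppose that

1. $W(n)\ge W(n')+Y$ whenever $n'\ge n_0$ and $\rho n'<n\le T$;
2. $Kn_0+W(T)+2Y\le T$.

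Then, with probability at least $1-KT\exp\big(-\varepsilon^3A_\lambda(\boldsymbol\nu)/(8\rho^3)\big)$, R-FR recommends $i^*$ and has pulled it at least $T-Kn_0-W(T)-Y$ times.

The first condition says that multiplying an arm's pull count by more than $\rho$ requires about $\lambda T$ further rounds of rest. The second limits the total rest. To balance them, define for a profile $\varphi$ on $(0,\Lambda]$ and $s>0$
$$P_\varphi(s)=\inf\Big\{\prod_{j=1}^m\varphi(\lambda_j):\ m\ge1,\ \lambda_j\in(0,\Lambda],\ \sum_{j=1}^m\lambda_j\ge s\Big\}.$$

**Corollary 5.2.** Let $\Lambda<1/2$, $0<\eta<1-2\Lambda$ and $T\ge8K/\eta$. Suppose that
$$P_\varphi(1-2\Lambda-\eta)\ge K^3.$$
Let $w(x)$ be the supremum of $\sum_j\lambda_j$ over non-empty finite families in $(0,\Lambda]$ with $\prod_j\varphi(\lambda_j)<x^3$, and let $w(x)=0$ if there is no such family. Run R-FR with
$$\varepsilon=\frac\eta4,\qquad n_0=\Big\lfloor\frac{\varepsilon T}K\Big\rfloor,\qquad W(n)=\Big\lfloor\frac{T\,w(nK/T)}{1-2\varepsilon}\Big\rfloor .$$
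Then, for every SRB and every $\lambda\in(0,\Lambda]$,
$$e_T(\boldsymbol\nu,\text{R-FR})\le p:=KT\exp\Big(-\Big(\frac\eta8\Big)^6\frac{A_\lambda(\boldsymbol\nu)}{\varphi(\lambda)}\Big),$$
$$\mathbb E[r_T]\le p+\theta-\mu_{i^*}(\lceil\Lambda T\rceil).$$
In particular, $(8/\eta)^6\varphi$ is attainable.

For example, let $s=1-2\Lambda-\eta$ and $\varphi(\lambda)=K^{3\lambda/s}$. Then $P_\varphi(s)=K^3$ and $w(x)=s\log x/\log K$ for $x\ge1$. A single logarithmic schedule thus serves all $\lambda\le\Lambda$.

Under Assumption 2.2, the expected simple regret is at most $p+c\Lambda^{-\beta}T^{1-\beta}$. The corresponding term for R-SR carries an additional factor of order $(\log K)^\beta$.

## 6. Error Probability Lower Bound

**General Lower Bound.** The next theorem shows that the condition of Corollary 5.2 reflects a limit on every algorithm.

**Theorem 6.1.** Let $\Lambda\in(0,1/2)$, $\eta\in(0,1]$ and $\lambda_1,\dots,\lambda_m\in(0,\Lambda]$. Let $\rho_1,\dots,\rho_m\ge2$ be integers, and suppose that
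$$2\Lambda+\sum_{j=1}^m\lambda_j\ge1+\eta,\qquad 4\prod_{j=1}^m\rho_j\le K .$$
Set $\lambda_0=\Lambda$ and $\rho_0=\infty$. There is $c_0>0$, independent of $T$, $\sigma$ and $\kappa$, with the following property.

For every $T\ge8K/(\eta\min_j\lambda_j)$, every $\kappa\in(0,1]$ and every algorithm $\mathfrak A$, there are $j\in\{0,\dots,m\}$ and a Gaussian SRB with increments at most $\kappa/T$ such that
$$A_{\lambda_j}(\boldsymbol\nu)\ge\frac{c_0\kappa^2T}{\sigma^2}\qquad\text{and}\qquad e_T(\boldsymbol\nu,\mathfrak A)\ge\frac1{K^2}\exp\Big(-\frac{2^{22}A_{\lambda_j}(\boldsymbol\nu)}{\eta^3\rho_j^3}\Big).$$

The hard instances have $m+1$ groups of arms, whose sizes grow by the factors $\rho_j$. Each arm rises linearly until a group-dependent time and then bends. Following all of group $j\ge1$ to its bend costs almost $\lambda_jT$ pulls, and doing so for the two arms of group $0$ costs almost $2\Lambda T$.

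The groups are separated by gaps of very different sizes. A tuned learner knows the relevant size, so it needs to follow only one group to its bend. An untuned learner cannot afford to follow them all, and the optimal arm can be hidden in a group that it neglects.

**Corollary 6.2.** If $\Lambda<1/2$ and $\varphi$ is attainable on $(0,\Lambda]$, then for every $\eta\in(0,1]$,
$$P_{2^{30}\eta^{-3}\varphi}(1-2\Lambda+\eta)\ge K^3 .$$

Corollaries 5.2 and 6.2 characterize the attainable profiles. Up to a slack $\eta$ in the budget and a factor in $\varphi$ that depends only on $\eta$, a profile is attainable exactly when
$$2\Lambda+\sum_j\lambda_j\ge1\quad\Longrightarrow\quad\prod_j\varphi(\lambda_j)\ge K^3 .$$

**The Staircase.** Constant profiles give the price explicitly.

**Corollary 6.3.** Let $m\ge1$ be an integer and $\frac1{m+2}<\lambda<\frac1{m+1}$. For every $K\ge2$,
$$\Big(\frac{(m+2)\lambda-1}{2^{10}}\Big)^3K^{3/m}\ \le\ \Phi_K(\lambda)\ \le\ \Big(\frac8{1-(m+1)\lambda}\Big)^6K^{3/m}.$$
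Moreover, for every $\lambda\le1/4$,
$$2^{-30}K^{3\lambda/2}\le\Phi_K(\lambda)\le2^{30}K^{12\lambda}.$$

The price therefore stays bounded as $K$ grows if and only if $\lambda=O(1/\log K)$. Conceding a factor of order $\log K$ in the *budget* removes the need for tuning. Conceding any constant factor leaves a polynomial loss in the *exponent*. In stationary bandits, the exponent is proportional to the budget, so this distinction does not arise.

No single algorithm attains all the steps. For instance, $\Phi_K(0.11)=\Theta(K^{3/8})$. Yet Corollary 6.2, with $\Lambda=0.45$ and $\eta=0.01$, shows that any algorithm with a finite price at $0.45$ pays $\Omega(K^3)$ at $0.11$.

**Polynomial Increments.** In the analysis of R-UCBE by Mussi et al. (2024), the bias and variance terms balance at $\beta=3/2$. This value is also a threshold for the problem itself.

**Theorem 6.4.** Fix $c>0$ and $\beta>1$. Restrict Definition 2.1 to SRBs satisfying Assumption 2.2, keeping $A_\lambda$ unchanged and allowing $\mathfrak A$ and $C$ to depend on $c,\beta$.

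1. If $\beta<3/2$, then Corollaries 6.2 and 6.3 remain true, and the price is infinite for $\lambda>1/2$.
2. If $\beta\ge3/2$, then the price is at most $32$ for every $\lambda\le1$. Specifically, an algorithm that uses only $K$ and $T$ satisfies, for $T\ge4K^3$,
$$e_T(\boldsymbol\nu,\mathfrak A)\le K\exp\Big(\frac{2c^2K}{\sigma^2}-\frac{A_1(\boldsymbol\nu)}{32}\Big).$$

## 7. Related Works

**Rising Bandits.** The closest work is Mussi et al. (2024), from which we take the setting and the optimistic sampling rule. Their error lower bound carries the stationary $\log K$ loss over to SRBs. They do not compare untuned learners with tuned optimism on instances where the optimal arm overtakes the others late.

Tangent extrapolation for deterministic curves is used by Heidari et al. (2016) and Y. Li et al. (2020). Cella et al. (2021) study noisy curves of a known parametric form. Blum et al. (2025) combine identification on benign instances with worst-case approximation guarantees. X. Li (2026) proves a $\Theta(\sqrt{\log K/\log\log K})$ price for unknown scale and curvature. That result concerns the competitive ratio for cumulative reward under bounded multiplicative noise.

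**Adaptation with a Fixed Budget.** Our price is a difficulty ratio in the sense of Komiyama et al. (2022) and Degenne (2023). Degenne finds a ratio of $K$ for a different task, positivity testing. Goldberger (2026) shows that, with at least three arms in a natural exponential family, stationary BAI admits no complexity attained by a single algorithm.

For arms with i.i.d. rewards, Balagopalan et al. (2026) convert fixed-confidence guarantees into fixed-budget ones at a logarithmic cost in samples. Corollary 6.3 shows that, in SRBs, a logarithmic cost in samples cannot be traded for a logarithmic cost in the exponent.

**Sources of the Techniques.** The quantity $D_i$ is a divergence to the nearest alternative, as in Garivier and Kaufmann (2016). Lemma 3.2 is analogous to the local modulus bounds of Cai et al. (2013). Our lower bound changes one arm at a time, following Carpentier and Locatelli (2016), and uses decoys that flatten, following Blum and Ravichandran (2025).

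The rest schedule is related to the growing allocations of successive halving (Karnin et al., 2013; Jamieson and Talwalkar, 2016). Unlike that method, R-FR spends each allowance greedily and can return to any arm. The algorithm in the second part of Theorem 6.4 uses nonlinear phase lengths, an idea of Shahrampour et al. (2017).

## 8. Discussion and Conclusions

In SRBs, not knowing the exploration parameter costs a factor $\Theta(K^{3/m})$ in the error exponent. The cube comes from estimating a slope. The integer $m$ counts the ranges into which the learner can afford to divide the pull counts between $T/K$ and $T$. Forced rests attain this price and, up to constants and a small budget slack, every attainable profile.

We have not determined the price at the jump points $\lambda=1/2,1/3,\dots$, where monotonicity places it between the adjacent steps. The numerical constants are not optimized, and the results are purely theoretical.

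## A. Proofs and Derivations

We write $*$ for $i^*$ in subscripts and often use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Let $\gamma(n)=f(n+1)-f(n)$. Then $u_f(n+1)=f(n)+(T-n)\gamma(n)$, which is at most $u_f(n)$ for $n\ge2$. Also, $u_f(T)=f(T)$.

Fix $l\in\{n-h+1,\dots,n\}$ and let $v=(f(l)-f(l-h))/h$. Concavity gives $\gamma(l-1)\le v\le\gamma(l-h)$. Therefore
$$f(T)\le u_f(l)\le f(l)+(T-l)v=f(l-h)+(T-l+h)v\le u_f(l-h+1)\le u_f(n-2h+2).$$
Averaging over $l$ proves the two inequalities.

The coefficients of $x(l)$ and $x(l-h)$ in $L_{n,h}x$ are $(T-l+h)/h^2$ and $-(T-l)/h^2$. These $2h$ indices are distinct. Since $l>h$, each coefficient is at most $T/h^2$ in absolute value. ∎

**Proof of Lemma 3.2.** The affine curve with $g(1)=\mu_i(1)$ and $g(T)=\theta$ shows that $D_i(0)=D_i(1)=0$.

For (1), let $f$ equal $\mu_i$ on $[n]$ and continue with slope $\gamma_i(n-1)$, so that $f(T)=u_i(n)$. Put $d=(\theta-u_i(n))_+$ and
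$$g(l)=\min\{\theta,\ f(l)+dl/T\}.$$
Then $g$ is a rising curve with $g(T)=\theta$. For $l\le n$, we have $0\le g(l)-\mu_i(l)\le dn/T$. Summing the squares gives (1).

For (2), put $n=s+2h$ and let $g$ be any rising curve with $g(T)\ge\theta$. Lemma 3.1 and the Cauchy–Schwarz inequality give
$$\theta-u_i(s+2)\le L_{n,h}(g-\mu_i)\le\Big(\frac{2T^2}{h^3}\sum_{l=1}^n\big(g(l)-\mu_i(l)\big)^2\Big)^{1/2}.$$
Taking positive parts and squaring gives (2). ∎

### A.2. Proofs of Section 4

The following lemma is used for both algorithms.

**Lemma A.1.** Let $\varepsilon\in(0,1/4]$, $\rho\ge1$ and $0<a\le\varepsilon^3A_\lambda/(8\rho^3)$. Let $b$ be the bonus of Section 4. There are integers $\tau_i\ge2$, for $i\ne i^*$, with $\sum_{i\ne i^*}\tau_i\le\lambda T/(1-2\varepsilon)$, such that with probability at least $1-KTe^{-a}$,
$$\check\mu_*(n)>\theta-b(n)\qquad\text{for all }2\le n\le T,\tag{3}$$
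$$\check\mu_i(n)<\theta-b(\tau_i/\rho)\qquad\text{for all }i\ne i^*\text{ and }\tau_i\le n\le T.\tag{4}$$

*Proof.* Let $(n_i)$ attain $A_\lambda$. Since $A_\lambda>0$, every $n_i$ is at least $2$. Set $\tau_i=\lfloor n_i/(1-2\varepsilon)\rfloor\ge n_i$. By (1) and the bound on $a$,
$$\theta-u_i(n_i)\ge\sigma T\sqrt{2A_\lambda/\tau_i^3}\ge2b(\tau_i/\rho).$$
For $n\ge\tau_i$, we have $n-2\lceil\varepsilon n\rceil+2>(1-2\varepsilon)\tau_i>n_i-1$. Lemma 3.1 then gives
$$\mathbb E[\check\mu_i(n)]\le u_i(n_i)\le\theta-2b(\tau_i/\rho).$$
It also gives $\mathbb E[\check\mu_*(n)]\ge\theta$ for all $n\ge2$.

By the coefficient bound, each $\check\mu_i(n)-\mathbb E[\check\mu_i(n)]$ is subgaussian with variance proxy $2\sigma^2T^2/(\varepsilon n)^3$. A one-sided deviation of at least $b(n)$ thus has probability at most $e^{-a}$. Take a union bound over $n$, using the lower tail for $i^*$ and the upper tail for the other arms. Since $b(n)\le b(\tau_i/\rho)$ for $n\ge\tau_i$, both claims follow. ∎

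**Proof of Theorem 4.1.** Work on the event of Lemma A.1 with $\rho=1$. The index of $i^*$ always exceeds $\theta$. A suboptimal arm with $\tau_i$ pulls has index below $\theta$, so it is never pulled again. The suboptimal arms receive at most $\lambda T/(1-2\varepsilon)<T/2$ pulls in total. Hence $i^*$ is the most pulled arm. ∎

For the lower bounds, we also run algorithms on reference bandits in which the optimum is tied.

**Lemma A.2.** Consider two Gaussian bandits that differ only in arm $i$, whose curve is $f$ in one and $g$ in the other. Let $E=\{N_i\le s,\ \hat I\in J\}$ with $J\subseteq[K]$. Then
$$\mathbb P_g(E)\ge\mathbb P_f(E)^2e^{-Q},\qquad Q=\sigma^{-2}\sum_{n=1}^s\big(f(n)-g(n)\big)^2 .$$
If $Q=0$, then $\mathbb P_g(E)=\mathbb P_f(E)$.

*Proof.* The event $E$ is determined by the internal randomness, the reward sequences of the other arms, and $X_i(1),\dots,X_i(s)$. Indeed, we can simulate the algorithm and declare that $E$ fails as soon as it requests $X_i(s+1)$. On these variables, the likelihood ratio $Z=d\mathbb P_f/d\mathbb P_g$ satisfies $\mathbb E_g[Z^2]=e^Q$. Hence
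$$\mathbb P_f(E)^2=\mathbb E_g[Z\mathbf 1_E]^2\le e^Q\,\mathbb P_g(E).$$
If $Q=0$, then $Z=1$. ∎

**Proof of Theorem 4.2.** Let $s=\lceil T/2\rceil$ and $q=\lfloor\delta T\rfloor$, and define
$$f_k(n)=\kappa\min\{n,\ s+kq\}/T,\qquad k=0,1,2 .$$
Since $\delta\le1/8$ and $\delta T\ge1$, we have $s+2q\le T$. In the reference bandit, arms $1$ and $2$ have curve $f_1$ and all other arms have mean zero. At least one of the first two arms receives at most $s$ pulls. So $\mathbb P(N_i\le s)\ge1/2$ for some $i\in\{1,2\}$.

Let $\boldsymbol\nu^-$ and $\boldsymbol\nu^+$ be obtained by giving arm $i$ the curves $f_0$ and $f_2$. Both have a unique optimal arm, and it is $i$ only in $\boldsymbol\nu^+$. By Lemma A.2 with $Q=0$,
$$e_T(\boldsymbol\nu^-,\mathfrak A)+e_T(\boldsymbol\nu^+,\mathfrak A)\ge\mathbb P(N_i\le s,\ \hat I=i)+\mathbb P(N_i\le s,\ \hat I\ne i)\ge\tfrac12 .$$

To bound $A_\lambda$ in either instance, let $h=\lfloor\delta T/K\rfloor$. Allocate $s+q+2h$ pulls to the suboptimal arm in $\{1,2\}$ and $2h$ pulls to each zero arm. The total is at most $T/2+1+3\delta T\le\lambda T$. Each of these arms is constant over its last $2h$ allocated pulls and beyond, with gap at least $\kappa q/T\ge\kappa\delta/2$. By (2),
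$$A_\lambda\ge\Big(\frac{\delta T}{2K}\Big)^3\frac{(\kappa\delta/2)^2}{4\sigma^2T^2}=\frac{\delta^5\kappa^2T}{128K^3\sigma^2}.$$
Taking $\kappa=1$ and $T\to\infty$ shows that $\Phi_K(\lambda)=\infty$. ∎

**The counterexample in Remark 4.3.** Take the instances above with $K=2$, $\kappa=1$ and $1/2<\lambda<(1-\iota)(1-2\varepsilon)$. Let $T$ be large and $y\ge\lambda T/(1-2\varepsilon)$. The increment term in the definition of $y_i(a)$ vanishes at $y$. The other term is below $\delta/2\le\Delta_i$ if $a=c'T$ for a small enough constant $c'>0$.

Hence $y_i(a)<(1-\iota)T$ on all these instances, with the same $a$. The stated guarantee would give error at most $4Te^{-c'T/10}$ on all of them. Theorem 4.2 gives error at least $1/4$ on one.

### A.3. Proofs of Section 5

**Proof of Theorem 5.1.** The claim is trivial if $A_\lambda=0$. Otherwise, work on the event of Lemma A.1 with $a=\varepsilon^3A_\lambda/(8\rho^3)$. Note that $2\le\sum_{i\ne i^*}\tau_i\le Y$. After round $t\ge Kn_0$, every arm satisfies
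$$N_i+S_i=n_0+t-Kn_0.\tag{5}$$

Call a maximal interval of rounds in which $i^*$ is eligible a *stretch*. Fix a stretch, and let $n'$ be the value of $N_*$ at its start. At that moment, $S_*=W(n')$. Indeed, either the stretch begins the main loop and both sides are zero, or $i^*$ was ineligible in the previous round and $S_*$ has just increased by one. Some arm is pulled in every round of a stretch. Therefore, throughout the stretch,
$$S_*=W(n')+\#\{\text{pulls of suboptimal arms so far in the stretch}\}.\tag{6}$$

*Step 1: whenever an arm $i\ne i^*$ is pulled in a stretch, $N_i<\tau_i$ just before the pull.* We use induction over such pulls within the stretch. By the induction hypothesis, the earlier ones number at most $\sum_{k\ne i^*}\tau_k\le Y$. So (6) gives $S_*\le W(n')+Y$.

We claim that $N_i\le\rho N_*$. This is clear if $N_i\le N_*$. Otherwise, the eligibility of $i$ and (5) give
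$$W(N_i)\le S_i<S_*\le W(n')+Y .$$
Condition 1 then forces $N_i\le\rho n'\le\rho N_*$.

If $N_i\ge\tau_i$, it follows that $N_*\ge\tau_i/\rho$. By (3) and (4),
$$\check\mu_i(N_i)<\theta-b(\tau_i/\rho)\le\theta-b(N_*)<\check\mu_*(N_*).$$
Since $i^*$ is eligible, this contradicts the choice of $i$. The induction is complete. In particular, each stretch contains at most $Y$ pulls of suboptimal arms.

*Step 2: the optimal arm receives many pulls.* If the last round lies in a stretch, then (6) and Step 1 give $S_*\le W(T)+Y$ at the end. Otherwise, $S_*\le W(N_*)\le W(T)$ at the end. By (5) and Condition 2,
$$N_*\ge n_0+T-Kn_0-W(T)-Y\ge n_0+Y .$$

*Step 3: the optimal arm is recommended.* Let $M\ge n_0+Y$ be the largest final count, and let $i$ be the first arm to reach it. This happens in the main loop, because $M>n_0$. Just before that pull, $N_*\le N_i=M-1$. Hence
$$S_*\ge S_i\ge W(N_i)\ge W(N_*),$$
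so the round lies in a stretch. If $i\ne i^*$, Step 1 gives $M-1<\tau_i\le Y$, which contradicts $M\ge Y+2$. ∎

**Proof of Corollary 5.2.** We have $n_0\ge2$ and $\varepsilon/2\le n_0K/T\le\varepsilon$. The function $w$ is non-decreasing. It vanishes on $(0,1]$ because $\varphi\ge1$, and the hypothesis gives $w(K)\le1-2\Lambda-\eta$. So $W$ is a valid schedule.

Fix $\lambda\le\Lambda$ and put $\rho=(2/\varepsilon)\varphi(\lambda)^{1/3}$. To check Condition 1, let $n'\ge n_0$ and $\rho n'<n\le T$. Set $x=nK/T$ and $x'=\max\{1,n'K/T\}$. Then $w(x')=w(n'K/T)$ and $x'\le(2/\varepsilon)n'K/T$, so
$$x^3>\varphi(\lambda)\,x'^3 .$$
Appending $\lambda$ to any family counted in $w(x')$, or to the empty family, gives a family counted in $w(x)$. Hence $w(x)\ge w(x')+\lambda$. Since the floor function is superadditive, $W(n)\ge W(n')+Y$.

For Condition 2, we use $1-\eta=1-4\varepsilon\le(1-2\varepsilon)^2$ to get
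$$Kn_0+W(T)+\frac{2\Lambda T}{1-2\varepsilon}\le\varepsilon T+\frac{(1-\eta)T}{1-2\varepsilon}\le T .$$
This also shows that $T-Kn_0-W(T)-Y\ge\Lambda T$.

Finally, $\varepsilon^3/(8\rho^3)=(\eta/8)^6/\varphi(\lambda)$. Theorem 5.1 now gives the error bound. It gives the simple regret bound too, since $r_T\le1$ on the failure event. ∎

### A.4. Proofs of Section 6

**Proof of Theorem 6.1.** We give the proof for $\kappa=1$. Multiplying all curves by $\kappa$ multiplies $Q$ and every lower bound obtained from (2) by $\kappa^2$, which yields the general case.

*Step 1: the reference bandit.* Let $\delta=\eta/2$, $k_0=1$ and $k_j=\rho_jk_{j-1}$. Take disjoint groups of arms $G_0,\dots,G_m$ with $|G_j|=k_j+1$. Since every $\rho_j\ge2$,
$$|G_0|+\dots+|G_j|\le4k_j\le K .$$
Let $G_{m+1}$ contain the remaining arms. Define $\ell(n)=\frac14+\frac n{4T}$ and
$$s_j=\Big\lfloor\frac{(1-\delta)\lambda_jT}{k_j}\Big\rfloor\quad(0\le j\le m),\qquad d_j=\frac{K^{-2(m+1-j)}}8\quad(0\le j\le m+1).$$
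The assumptions give $1\le s_j\le T/2$. For $0\le z\le2d_0$, let
$$f_z(n)=\ell(n)-z\,\frac{(n-s_0)_+}{T-s_0}.$$
Since $z\le1/8$, this is a rising curve, and $f_z(T)=1/2-z$. The reference curves are
$$\mu_i(n)=\begin{cases}f_{d_0}(n),&i\in G_0,\\ \ell(\min\{n,s_j\})-d_j,&i\in G_j,\ 1\le j\le m,\\ 0,&i\in G_{m+1}.\end{cases}$$
Their tangents satisfy:

- $u_i(2)\le1/2$ for $i\in G_0$, and $u_{f_z}(s_0+2)=1/2-z$;
- $u_i(2)\le1/2-d_j$ for $i\in G_j$ with $1\le j\le m+1$;
- $u_i(s_j+2)\le3/8=1/2-d_{m+1}$ for $i\in G_j$ with $1\le j\le m$.

*Step 2: some arm is neglected.* For $i\in G_0$, let $E_i=\{N_i\le s_0\}$. For $i\in G_j$ with $1\le j\le m$, let $E_i=\{N_i\le s_j,\ \hat I\ne i\}$. Only one arm is recommended. So, if none of these events occurs, the number of pulls is at least
$$2(s_0+1)+\sum_{j=1}^mk_j(s_j+1)>(1-\delta)\Big(2\Lambda+\sum_{j=1}^m\lambda_j\Big)T\ge\Big(1-\frac\eta2\Big)(1+\eta)T\ge T .$$
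This is impossible. Hence, in the reference bandit, $\mathbb P(E_i)\ge1/K$ for some $j\le m$ and some $i\in G_j$. Fix such $i$ and $j$, and put
$$h'=\Big\lfloor\frac{\delta\lambda_jT}{4K}\Big\rfloor\ge\frac{\delta\lambda_jT}{8K}.$$
In applications of (2), we call $\theta-u(s+2)$ the *margin* of an arm.

*Step 3: the case $j=0$.* Let $\boldsymbol\nu^+$ and $\boldsymbol\nu^-$ give arm $i$ the curves $f_0$ and $f_{2d_0}$. In $\boldsymbol\nu^+$, arm $i$ is optimal and $\theta=1/2$. In $\boldsymbol\nu^-$, the other arm of $G_0$ is optimal and $\theta=1/2-d_0$. Both curves agree with the reference on $[s_0]$. As in the proof of Theorem 4.2, the two error probabilities sum to at least $1/K$. One of them is therefore at least $1/(2K)\ge K^{-2}$.

In either instance, allocate $s_0+2h'$ pulls to the suboptimal arm of $G_0$ and $2h'$ pulls to each arm outside $G_0$. The total is at most $\Lambda T$. Every margin is at least $\min\{d_0,\ d_1-d_0\}=d_0$, so
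$$A_\Lambda\ge\Big(\frac{\delta\Lambda}{8K}\Big)^3\frac{d_0^2T}{4\sigma^2}.\tag{7}$$

*Step 4: the case $j\ge1$.* Let $\boldsymbol\nu$ give arm $i$ the affine rising curve
$$g(n)=\ell(n)-d_j+2d_jn/T .$$
Its slope is at most $1/T$. Arm $i$ is now the unique optimal arm, with $\theta=1/2+d_j$. Put
$$h=\Big\lfloor\frac{\delta\lambda_jT}{16k_{j-1}}\Big\rfloor,\qquad x=\frac{\delta\lambda_jT}{32k_{j-1}} .$$
Then $h\ge h'\ge1$, $h\ge x$ and $h'\ge x/K$. Allocate pulls as follows.

| Arms | Pulls per arm | Margin at least |
|---|---|---|
| $G_l$ with $l<j$ | $2h$ | $d_j$ |
| $G_j\setminus\{i\}$ | $s_j+2h'$ | $d_{j+1}$ |
| $G_l$ with $l>j$ | $2h'$ | $d_{j+1}$ |

The total is at most $k_js_j+8k_{j-1}h+2Kh'\le\lambda_jT$. Since $d_{j+1}=K^2d_j$, we have $h'^3d_{j+1}^2\ge x^3d_j^2$. Thus (2) gives
$$A_{\lambda_j}(\boldsymbol\nu)\ge\frac{x^3d_j^2}{4\sigma^2T^2}.\tag{8}$$

On the other hand, $s_j\le\lambda_jT/k_j=32x/(\delta\rho_j)$. The quantity $Q$ of Lemma A.2 therefore satisfies
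$$Q=\frac1{\sigma^2}\sum_{n=1}^{s_j}\Big(\frac{2d_jn}T\Big)^2\le\frac{4d_j^2s_j^3}{\sigma^2T^2}\le\frac{2^{19}A_{\lambda_j}(\boldsymbol\nu)}{\delta^3\rho_j^3}=\frac{2^{22}A_{\lambda_j}(\boldsymbol\nu)}{\eta^3\rho_j^3}.$$
The event $E_i$ implies an error in $\boldsymbol\nu$, so $e_T(\boldsymbol\nu,\mathfrak A)\ge K^{-2}e^{-Q}$.

The right-hand sides of (7) and (8) are positive multiples of $T/\sigma^2$. Let $c_0$ be the smallest of these $m+1$ coefficients. ∎

**Proof of Corollary 6.2.** Suppose that some $\lambda_1,\dots,\lambda_m\in(0,\Lambda]$ satisfy $\sum_j\lambda_j\ge1-2\Lambda+\eta$ and $\prod_j\big(2^{30}\eta^{-3}\varphi(\lambda_j)\big)<K^3$. Put
$$R_j=2^8\varphi(\lambda_j)^{1/3}/\eta\ge256,\qquad\rho_j=\lfloor R_j\rfloor .$$
Then $4\prod_j\rho_j\le\prod_j(4R_j)<K$ and $\rho_j^3\ge R_j^3/2=2^{23}\eta^{-3}\varphi(\lambda_j)$.

Apply Theorem 6.1 to an algorithm that attains $\varphi$. For every large $T$, we obtain $j\in\{0,\dots,m\}$ and an SRB with $A:=A_{\lambda_j}\ge c_0\kappa^2T/\sigma^2$ and
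$$K^{-2}e^{-A/(2\varphi(\lambda_j))}\le e_T\le T^Ce^{-A/\varphi(\lambda_j)} .$$
It follows that
$$\frac{c_0\kappa^2T}{\sigma^2}\le2\max_{0\le j\le m}\varphi(\lambda_j)\cdot\log(K^2T^C).\tag{9}$$
With $\kappa=1$, this fails for large $T$. ∎

**Proof of Corollary 6.3.** For a constant profile $\varphi$ on $(0,\lambda]$, we have $P_\varphi(s)=\varphi^{\lceil s/\lambda\rceil}$.

If $0<\eta<1-(m+1)\lambda$, then $\lceil(1-2\lambda-\eta)/\lambda\rceil\ge m$. So Corollary 5.2 applies to $\varphi=K^{3/m}$. Letting $\eta$ increase to $1-(m+1)\lambda$ gives the upper bound.

For the lower bound, take $\eta=(m+2)\lambda-1\in(0,1)$, so that $1-2\lambda+\eta=m\lambda$. By Corollary 6.2, every attainable constant $\varphi$ satisfies $(2^{30}\eta^{-3}\varphi)^m\ge K^3$.

Now let $\lambda\le1/4$. With $\eta=1/4$, we have $1-2\lambda-\eta\ge1/4$, so Corollary 5.2 applies to $\varphi=K^{12\lambda}$, and $(8/\eta)^6=2^{30}$. With $\eta=1$, Corollary 6.2 and $\lceil(2-2\lambda)/\lambda\rceil\le2/\lambda$ give $2^{30}\varphi\ge K^{3\lambda/2}$. ∎

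**Proof of Theorem 6.4.** *Part 1.* The upper bounds hold on any subclass of SRBs. For the lower bounds, take $\kappa=cT^{1-\beta}$, which is at most $1$ for large $T$. The instances of Theorems 4.2 and 6.1 then have increments at most $cT^{-\beta}\le cn^{-\beta}$. Moreover, $\kappa^2T=c^2T^{3-2\beta}$ grows faster than $\log T$. So (9) still fails for large $T$, and Theorem 4.2 still excludes every finite price for $\lambda>1/2$.

*Part 2.* First pull each arm $n_0=\lfloor T/(4K)\rfloor$ times. Then run phases $k=K-1,\dots,1$. In phase $k$, pull each of the $k+1$ remaining arms $q_k=\lfloor T/(4k^3)\rfloor$ times, and reject an arm with the smallest average in that phase. Recommend the last remaining arm. The number of pulls is at most
$$\frac T4\Big(1+\sum_{k\ge1}\frac{k+1}{k^3}\Big)<T .$$

Let $\Delta^{(k)}$ be the $k$-th smallest gap among the suboptimal arms. In any allocation of at most $T$ pulls, one of the $k$ suboptimal arms with the smallest gaps receives at most $T/k$ pulls. Since $u_i(n)\ge\mu_i(T)$, Lemma 3.2 gives
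$$A_1\le\frac{T(\Delta^{(k)})^2}{2\sigma^2k^3}.\tag{10}$$

For $n>n_0$, Assumption 2.2 gives
$$\theta-\mu_*(n)\le\sum_{l>n_0}cl^{-3/2}\le B:=\frac{2c}{\sqrt{n_0}},\qquad B^2\le\frac{32c^2K}T .$$

Condition on the history before phase $k$, and suppose that $i^*$ remains. Some remaining arm has gap at least $\Delta^{(k)}$. The phase average of $i^*$ minus that of this arm has mean at least $\Delta^{(k)}-B$, and its noise is $(2\sigma^2/q_k)$-subgaussian. So $i^*$ is rejected in this phase with probability at most
$$\exp\Big(-\frac{q_k(\Delta^{(k)}-B)_+^2}{4\sigma^2}\Big)\le\exp\Big(\frac{q_kB^2}{4\sigma^2}-\frac{q_k(\Delta^{(k)})^2}{8\sigma^2}\Big)\le\exp\Big(\frac{2c^2K}{\sigma^2}-\frac{A_1}{32}\Big).$$
Here we used $(\Delta-B)_+^2\ge\Delta^2/2-B^2$, the bounds $T/(8k^3)\le q_k\le T/4$, and (10). A union bound over the phases gives the stated error bound. Since $A_\lambda\le A_1$, the price is at most $32$ for every $\lambda\le1$. ∎
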